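# The Number of Rows Needed for Iterative Bayesian Reconstruction in Privacy Preserving OLAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how fast the number of rows must grow with the number $k$ of columns for the iterative Bayesian technique of Agrawal, Srikant and Thomas to reconstruct a data cube. All columns share a fixed retention probability $p$ and fixed selectivities. With one predicate of selectivity $1/2$ per column, the worst-case threshold for obtaining all subcube counts from one run is $B^k$ rows, where

$$B=\max\Big\{1+p,\ 2\Big(\frac{1-p}{1+p}\Big)^{(1-p)/2}\Big\}.$$

For any larger base, all errors become exponentially small. For any smaller base, a subcube containing every row can be reported as almost empty. Starting the iteration from the uniform distribution changes the base to $1+p$, and no stopping rule lowers it further. We give both thresholds for any number of ranges per column and any exponential bound on the number of occupied cells. Finally, at selectivity $1/2$, the base $1+p$ is also the exact threshold for exponentially small error in the single count of the full conjunction. This holds for the uniform start, and for the original start when $p\ge0.52$.

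## 1. INTRODUCTION

Privacy preserving OLAP, introduced by Agrawal, Srikant and Thomas [3], lets a server compute aggregates over rows that it never sees. Each of $n$ clients keeps every element of its row with probability $p$ and otherwise substitutes a random value. From the perturbed table, the server estimates queries such as

```
select count(*) from T
where P_1 and P_2 ... and P_k.
```

Two reconstruction techniques are given in [3]: matrix inversion and an iterative Bayesian update. Both estimate all $2^k$ cells defined by the predicates. Sums of these cells give the remaining counts of the data cube. The iteration was the more accurate technique in the experiments of [3], but a quantitative analysis of its error was left open.

We give such an analysis for large $k$. The worst-case error has a sharp threshold in $n$, set by two different causes of failure. The likelihood may prefer to explain each perturbed row by itself. Also, the iteration of [3] starts from the perturbed counts, so it can never use a cell that is empty in the perturbed table. A uniform start removes the second cause. At $p=0.2$ and selectivity $1/2$, this lowers the threshold from about $1.70^k$ to $1.2^k$. The first cause persists under both starts and at every stopping time.

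Section 2 reviews related work, and Section 3 describes the perturbation. Section 4 defines the thresholds and shows that the iteration succeeds above them. Section 5 gives matching lower bounds. Section 6 treats an analyst who wants only the count of the full conjunction. Section 7 evaluates the thresholds, and Section 8 concludes. The theorems are proved in the Appendix.

## 2. RELATED WORK

The iteration was proposed for additive perturbation in [2] and identified as an *Expectation Maximization* (EM) algorithm in [1]. ElSalamouny and Palamidessi proved that it converges to a *maximum likelihood estimator* from a fully supported start, and noted that entries which start at zero stay at zero [7]. They later gave conditions for consistency [8]. The estimator for a single randomized-response attribute is studied in [14]. However, these results do not say how the number of rows must grow with the number of columns.

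In statistics, the same estimator is the *nonparametric maximum likelihood estimator* of a mixture. Risk bounds for multivariate Gaussian mixtures appear in [17]. Restricting the support to the data points, as the start of [3] does, is the *exemplar* method [12]. Zhang et al. [19] observed numerically that such fits acquire more and more atoms as the dimension grows. Our first lower bound locates the onset of this kind of overfitting for retention replacement.

Estimating one cell is the *noisy population recovery* problem. At selectivity $1/2$ and fixed small error, the best estimator needs $\exp(\Theta(k^{1/3}))$ rows [6, 15]. The estimators in those papers are based on linear programming. Our lower bounds therefore limit the iteration, and do not apply to arbitrary estimators.

We borrow several tools: generating functions from [6, 15], the convergence argument of [5], the comparison with an averaged density from [4], and soft covering from [9]. Total positivity was applied to mixture likelihoods in [13].

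## 3. DATA PERTURBATION

The domain of each column is divided into $s\ge2$ ranges, labeled by a set $\Sigma$. A predicate and its negation give $s=2$, as in [3]. A replacing value falls in range $a$ with probability $b_a>0$, the *selectivity* of that range. The *state* of a row is the element of $\Sigma^k$ that lists its ranges. A *subcube* is a set of states of the form $C=B_1\times\dots\times B_k$.

DEFINITION 1. **Retention Replacement:** *For $0<p<1$, let*

$$A(a'|a)=p\,\mathbf 1[a'=a]+(1-p)b_{a'},\qquad W(y|x)=\prod_{j=1}^kA(y_j|x_j).$$

*A table with states $X_1,\dots,X_n$ is perturbed into independent states $Y_i\sim W(\cdot|X_i)$.*

Let $\mu$ and $P$ be the empirical distributions of the original and perturbed states. Thus the count of $C$ is $n\mu(C)$. For a measure $\nu$ on states, write $q_\nu(y)=\sum_x\nu(x)W(y|x)$, and put $q=q_\mu$. A state is *observed* if it equals some $Y_i$.

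Throughout, $p$, $s$, $b$ and a *rate* $r>0$ are fixed, $n=\lceil e^{rk}\rceil$, and $k\to\infty$. For $h\ge0$, let $\mathcal T_h$ be the class of tables with at most $e^{hk}$ distinct states. The class $\mathcal T_{\ln s}$ contains all tables.

## 4. RECONSTRUCTION

### 4.1 The Iterative Bayesian Technique

DEFINITION 2. **Iterative Reconstruction:** *The iterates are*

$$\nu_{t+1}(x)=\nu_t(x)\sum_yP(y)\frac{W(y|x)}{q_{\nu_t}(y)}.$$

*The* observed start *is $\nu_0=P$. The* uniform start *takes $\nu_0$ uniform on $\Sigma^k$. The estimate of $\mu(C)$ at time $t$ is $\nu_t(C)$.*

The algorithm of [3] uses the observed start. In our results the iteration is run once, on all $k$ columns, and every subcube count is read from its output.

### 4.2 Thresholds for Reconstruction

For a distribution $\pi$ on $\Sigma$, let $\pi A$ be its image under $A$. Define

$$E(\pi)=\sum_{a,a'}\pi_aA(a'|a)\ln\frac{A(a'|a')}{A(a'|a)},\qquad F(\pi)=\sum_a\pi_a\ln\frac1{A(a|a)},$$

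$$I(\pi)=\sum_{a,a'}\pi_aA(a'|a)\ln\frac{A(a'|a)}{(\pi A)(a')}.$$

DEFINITION 3. **Thresholds:** *The thresholds of the uniform and observed starts are*

$$R_U(h)=\max_\pi\big[E(\pi)+\min\{h,I(\pi)\}\big],$$

$$R_O(h)=\max_\pi\big[\max\{E(\pi),F(\pi)\}+\min\{h,I(\pi)\}\big].$$

To interpret these, consider a group of identical rows in which the labels occur with frequencies $\pi$. The group needs about $e^{kE}$ rows before its true state explains the data better than the perturbed rows themselves do. It needs about $e^{kF}$ rows before its true state is observed. A table in $\mathcal T_h$ can hold about $e^{k\min\{h,I\}}$ groups whose perturbations hardly overlap.

THEOREM 1. *Use the uniform start with $r>R_U(h)$, or the observed start with $r>R_O(h)$. There is $c>0$ such that, for large $k$ and every table in $\mathcal T_h$, with probability at least $1-e^{-ck}$,*

$$|\nu_t(C)-\mu(C)|\le e^{-ck}\quad\text{for all subcubes }C\text{ and all }t\ge n.$$

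## 5. LOWER BOUNDS

Below the thresholds, the error can approach its largest possible value.

### 5.1 Overfitting

THEOREM 2. *If $r<R_U(h)$, there are tables in $\mathcal T_h$ and subcubes $C$ with $\mu(C)=1$ such that, for both starts, $\sup_{t\ge0}\nu_t(C)\to0$ in probability. For $h=0$, $C$ can be a single state.*

The supremum covers every stopping rule, including one that knows the original table.

### 5.2 Missing States

THEOREM 3. *If $r<R_O(h)$, there are tables in $\mathcal T_h$ and subcubes $C$ with $\mu(C)=1$ such that, for the observed start and any $t_k\to\infty$, $\sup_{t\ge t_k}\nu_t(C)\to0$ in probability. For $h=0$, $C$ can be a single state.*

When $h>0$, it is not enough to show that the true states are unobserved, because the iteration might use other observed states of $C$. The proof shows that the loss in likelihood is approximately quadratic in the density of altered columns. The likelihood therefore favors substitutes whose alterations are spread over all columns, including those that define $C$.

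## 6. EXTENSION TO A SINGLE COUNT

For $h>0$, the subcubes of Section 5 restrict only some of the columns. An analyst who wants only the full conjunction might hope that the smaller threshold for $h=0$ suffices on every table, since distant rows are almost never perturbed into the vicinity of the query cell. We show that it does not suffice for exponentially small error.

Let $\Sigma=\{0,1\}$ and $b_0=b_1=1/2$, and let $\mathbf 0$ be the state that satisfies all predicates. Put $\eta=(1-p)/2$. Then, for every $\pi$,

$$E=\eta\ln\frac{1-\eta}{\eta},\qquad F=\ln\frac1{1-\eta}.$$

THEOREM 4. *Let $s=2$, $b_0=b_1=1/2$ and $r<\ln(1+p)$. Use the uniform start, or use the observed start and assume $F<E$. For every $c>0$ there are tables on which, with probability tending to one,*

$$|\nu_t(\mathbf 0)-\mu(\mathbf 0)|>e^{-ck}\quad\text{for all }t\ge n.$$

The function $E-F$ is concave in $\eta$, tends to zero as $\eta\to0$, and is positive at $\eta=0.24$. Hence $F<E$ for all $p\ge0.52$. By Theorem 1 and Corollary 1 below, the rate $\ln(1+p)$ in Theorem 4 is exact.

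The hard table places its rows on a chain of Hamming spheres around $\mathbf 0$. Only the far end of the chain is overfitted. Each sphere compensates for the error in the next, and total positivity prevents these corrections from canceling before they reach $\mathbf 0$.

## 7. EVALUATING THE THRESHOLDS

COROLLARY 1. *If $s=2$, or if all selectivities are equal, then $R_U(\ln s)=\ln(1+(s-1)p)$. If $s=2$ and $b_0=b_1=1/2$, then $R_O(\ln2)=\max\{\ln(1+p),\ \ln2-E\}$.*

PROOF: Let $S=\sum_aA(a|a)=1+(s-1)p$ and $\rho_a=A(a|a)/S$. With $D$ denoting relative entropy,

$$E(\pi)+I(\pi)=\ln S-D(\pi A\,\|\,\rho).$$

The solution of $\pi A=\rho$ is $\pi_a=(1-(s-1)(1-p)b_a)/S$, which is nonnegative in the stated cases. In the symmetric binary case, $\max_\pi I(\pi)=\ln2-H(\eta)$, where $H$ is binary entropy, and $H(\eta)=E+F$. □

The quantity $\ln S$ is the *maximal leakage* [10] of one column. In these cases the threshold of the uniform start therefore increases as the clients retain more of their data.

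Table 1 evaluates the formulas. With the observed start, the base for all tables exceeds $1.5$ at every $p$. This is immediate for $p>1/2$, and for $p\le1/2$ it follows from $e^E\le3^{1/4}$.

| $p$ | Uniform, $h=0$ | Observed, $h=0$ | Uniform, all tables | Observed, all tables |
|---|---|---|---|---|
| 0.1 | 1.09 | 1.82 | 1.10 | 1.83 |
| 0.2 | 1.18 | 1.67 | 1.20 | 1.70 |
| 0.3 | 1.24 | 1.54 | 1.30 | 1.61 |
| 0.5 | 1.32 | 1.33 | 1.50 | 1.52 |
| 0.8 | 1.25 | 1.25 | 1.80 | 1.80 |

**Table 1:** *The base $e^R$ of the threshold for $s=2$ and selectivity $1/2$.*

## 8. SUMMARY AND FUTURE WORK

For fixed, identical column parameters and growing $k$, we have shown the following:

- The iteration of [3] reconstructs all subcube counts of tables in $\mathcal T_h$ above the rate $R_O(h)$, and can fail completely below it.
- A uniform start changes the threshold to $R_U(h)\le R_O(h)$. No stopping rule improves on $R_U(h)$ with either start.
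- For one predicate of selectivity $1/2$ per column, exponentially small error in the single conjunctive count has threshold $\ln(1+p)$. This holds for the uniform start, and for the observed start when $p\ge0.52$.

We have not determined the worst-case threshold for the single count at *constant* accuracy. At selectivity $1/2$ it lies between the thresholds for $h=0$ and $h=\ln2$. Bounds for small $k$ also remain to be found.

## 10. APPENDIX

### 10.1 Tools

A quantity is *negligible* if its absolute value is at most $e^{-ck}$ for some $c>0$ and all large $k$. For a random quantity, we allow an exceptional event of negligible probability. By Markov's inequality, a nonnegative variable with negligible mean is negligible. "W.h.p." means with probability tending to one. Distances are Hamming distances, and the *type* of a state is the empirical distribution of its labels.

Let $w=\min A(a'|a)$ and $W^*(y)=W(y|y)=\max_xW(y|x)$. Every distribution $\nu$ satisfies $w^k\le q_\nu\le1$. In this subsection the $X_i$ may also be independent random states, in which case $\mu$ is their average law. The pair $(X,Y)$ has law $\mu(x)W(y|x)$.

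Suppose $S$ is a sum of independent variables in $[0,\varepsilon]$, with $\varepsilon\le1$ and $\mathbb ES\le1$. Then

$$\Pr[S>\mathbb ES+k^2\sqrt\varepsilon]\le e^{1-k^2}.\tag{1}$$

This follows from $e^{U/\sqrt\varepsilon}\le1+U/\sqrt\varepsilon+U$ for $0\le U\le\varepsilon$. By scaling, if the terms and the mean are all at most some number $\varepsilon'$, then $S\le2k^2\varepsilon'$ except with the same probability. Both bounds survive a union over all states.

Let $L(\nu)=\sum_yP(y)\ln q_\nu(y)$. Let $L^*$ be its maximum over distributions supported in $\operatorname{supp}\nu_0$, and put $\Delta_t=L^*-L(\nu_t)$.

LEMMA 1 (after [5]). *$\Delta_t$ is nonincreasing, and $\Delta_t=O(k/(t+1))$.*

PROOF: Monotonicity is the ascent property of EM. Let $\nu$ attain $L^*$. The distribution $\Pi_\nu(x,y)=P(y)\nu(x)W(y|x)/q_\nu(y)$ has as first marginal the update $\nu^+$ of $\nu$. Data processing gives

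$$D(\nu^+\|\nu_{t+1})\le D(\Pi_\nu\|\Pi_{\nu_t})=\sum_x\nu^+(x)\ln\frac{\nu(x)}{\nu_t(x)}-\Delta_t.$$

Since $D(\nu^+\|\nu)\ge0$, we get $\Delta_t\le\sum\nu^+\ln(\nu_{t+1}/\nu_t)$. Summing over time gives $(t+1)\Delta_t\le\max\{\ln n,k\ln s\}$. □

LEMMA 2. *Suppose $W^*\le\varepsilon nq$ on a set $G$, where $\varepsilon\le1$, and let each $\psi_y$ be 1-Lipschitz. With $\nu$ ranging over nonnegative measures of mass at most one,*

$$\mathbb E\sup_\nu\sum_{y\in G}(P(y)-q(y))\,\psi_y\big(q_\nu(y)/q(y)\big)=O(k\sqrt\varepsilon).$$

PROOF: Let $U_i(x)=\mathbf 1_G(Y_i)W(Y_i|x)/(nq(Y_i))$. Then $0\le U_i(x)\le\varepsilon$ and $\sum_i\mathbb EU_i(x)\le1$. By symmetrization, the contraction lemma [18, Lemma 26.9] and linearity in $\nu$, the left side is at most

$$2\,\mathbb E\max_x\Big(\sum_ie_iU_i(x)\Big)_+,$$

where the $e_i$ are independent random signs. Since $\cosh(U_i/\sqrt\varepsilon)\le1+U_i$, we have $\mathbb E\exp(\sum_ie_iU_i(x)/\sqrt\varepsilon)\le e$. The expected maximum is therefore at most $\sqrt\varepsilon\ln(1+es^k)$. □

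LEMMA 3. *Let $\mu$ have at most $e^{hk}$ atoms, let $\pi$ be the type of $X$, and fix $\gamma>0$. Except with negligible probability, uniformly in $\mu$,*

$$\frac{W^*(Y)}{W(Y|X)}\le e^{k(E(\pi)+\gamma)},\qquad\frac{W(Y|X)}{q(Y)}\le e^{k(\min\{h,I(\pi)\}+\gamma)}.$$

PROOF: Given $X$, Hoeffding's inequality gives the first bound, and also $W(Y|X)\le e^{k(I(\pi)+\gamma/2)}(\pi A)^{\otimes k}(Y)$. For each of the at most $(k+1)^s$ types $\pi'$, the ratio $(\pi'A)^{\otimes k}(Y)/q(Y)$ has mean one. Also $W(Y|X)/q(Y)\le1/\mu(X)$, whose mean is at most $e^{hk}$. Markov's inequality finishes the proof. □

LEMMA 4. *Suppose that $\varepsilon$ is negligible and that, except with negligible probability,*

$$W(Y|X)\le\varepsilon n\,q(Y)W(X|X).\tag{2}$$

*Fix a measure $\mu'$ with $\mu/2\le\mu'\le2\mu$. Then there is a random measure $\tilde\mu$ on the observed states such that both the difference between the masses of $\tilde\mu$ and $\mu'$ and the sum $\sum_yP(y)\ln^+(q_{\mu'}(y)/q_{\tilde\mu}(y))$ are negligible.*

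PROOF: Write $q'=q_{\mu'}$. For each $i$ with $Y_i=X_i$, place mass $\mu'(X_i)/(n\mu(X_i)W(X_i|X_i))$ at $X_i$. This defines $\tilde\mu$, and $\mathbb Eq_{\tilde\mu}=q'$.

Let $S_i(y)$ be the contribution of row $i$ to $q_{\tilde\mu}(y)$ if $(X_i,y)$ satisfies (2), and zero otherwise. Put $S=\sum_iS_i$. Then $S_i\le4\varepsilon q'$, so $\operatorname{Var}S\le4\varepsilon q'^2$. Moreover, $\sum_y(q'-\mathbb ES)$ is at most twice the probability that (2) fails. Hence $\varepsilon'=\sum_y\mathbb E(q'-S)_+$ is negligible. Since $\mathbb E\|q_{\tilde\mu}-q'\|_1\le2\varepsilon'$, the claim about the masses follows.

The function $S-S_i$ is independent of $Y_i$. Omitting row $i$ when evaluating at $Y_i$ gives

$$\mathbb E\sum_yP(y)\big(1-q_{\tilde\mu}(y)/q'(y)\big)_+\le2\varepsilon'+4\varepsilon.$$

When $\tilde\mu$ has mass at least $1/4$, the ratio $Z=q_{\tilde\mu}/q'$ is at least $w^k/8$. In that range, $\ln^+(1/Z)\le O(k)(1-Z)_+$. □

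LEMMA 5. *Let $\nu'$ be a distribution supported in $\operatorname{supp}\nu_0$, let $J$ be a set of rows, and let $\lambda>0$. Suppose that*

$$\frac1n\sum_{i\in J}\frac{W(Y_i|x)}{q_{\nu'}(Y_i)}\le e^{-2\lambda}\quad\text{for all }x\in C\cap\operatorname{supp}\nu_0.$$

*Then $\nu_{t+1}(C)\le1-|J|/n+e^{-\lambda}+(\ln2+\Delta_t)/\lambda$.*

PROOF: The inequality $L((\nu_t+\nu')/2)\le L^*$ says that the average of $\ln(1+q_{\nu'}(Y_i)/q_{\nu_t}(Y_i))$ is at most $\ln2+\Delta_t$. So the ratio exceeds $e^\lambda$ for at most a fraction $(\ln2+\Delta_t)/\lambda$ of the rows. Each such row, and each row outside $J$, contributes at most $1/n$ to $\nu_{t+1}(C)$. By hypothesis, the other rows together contribute at most $e^\lambda e^{-2\lambda}$. □

The last tool adapts the generating functions of [6, 15]. For $C=\prod_jB_j$, let $v(x)$ be the number of $j$ with $x_j\notin B_j$, and let

$$g_j(a)=\frac1p\Big(\mathbf 1[a\notin B_j]-(1-p)\sum_{a'\notin B_j}b_{a'}\Big).$$

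Then $|g_j|\le1/p$, and the mean of $g_j$ under $A(\cdot|a)$ is $\mathbf 1[a\notin B_j]$. For a signed measure $\sigma$ with $\|\sigma\|_1\le2$, it follows that

$$f(u):=\sum_x\sigma(x)(1-u)^{v(x)}=\sum_yq_\sigma(y)\prod_j(1-ug_j(y_j)).\tag{3}$$

We have $f(1)=\sigma(C)$, and $|f|\le2$ on the disk $|1-u|\le1$. Slit this disk along $[u_0,2u_0]$, where $0<u_0<1/2$. The two-constants theorem [16, Section 4.3] gives $\vartheta\in(0,1)$, depending only on $u_0$, such that

$$|\sigma(C)|\le2\max_{u_0\le u\le2u_0}|f(u)|^\vartheta.\tag{4}$$

### 10.2 Reconstruction Above the Thresholds

**Theorem 1.** Above the threshold of the chosen start, all subcube errors are negligible for $t\ge n$, uniformly over $\mathcal T_h$.

PROOF: In both cases $r>R_U(h)$. By Lemma 3, there is a negligible $\varepsilon$ such that $G=\{y:W^*(y)\le\varepsilon nq(y)\}$ has $q(G^c)$ negligible. Hence $P(G^c)$ is negligible too.

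For the uniform start, $L^*\ge L(\mu)$. For the observed start, $W(X|X)=e^{-kF(\pi)}$, so Lemma 3 and $r>R_O(h)$ give (2). Apply Lemma 4 with $\mu'=\mu$ and normalize $\tilde\mu$. This shows that $L^*\ge L(\mu)$ up to a negligible term. By Lemma 1, in both cases $L(\nu_t)\ge L(\mu)$ up to a negligible term, for all $t\ge n$.

Put $Z=q_{\nu_t}/q$ and $\psi(Z)=\ln((1+Z)/2)$. Then $\psi(Z)\ge\frac12\ln Z$ and $|\psi(Z)|=O(k)$. The supremum in Lemma 2 is nonnegative, as the choice $\nu=\mu$ shows, so it is negligible. Up to negligible terms, therefore,

$$-D\Big(q\,\Big\|\,\frac{q+q_{\nu_t}}2\Big)=\sum_yq\,\psi(Z)\ \ge\ \sum_yP\,\psi(Z)\ \ge\ \frac{L(\nu_t)-L(\mu)}2\ \ge\ 0.$$

By Pinsker's inequality, $\|q_{\nu_t}-q\|_1$ is negligible. For $\sigma=\nu_t-\mu$ and any subcube, (3) gives $|f(u)|\le e^{uk/p}\|q_{\nu_t}-q\|_1$ for $u\ge0$. This is negligible on $[u_0,2u_0]$ when $u_0$ is a small constant. Now apply (4). □

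### 10.3 Failure Below the Thresholds

Both lower bounds use the following random table. Fix $\pi$ and $0<\alpha\le1$, and write $E=E(\pi)$, $F=F(\pi)$ and $I'=(1-\alpha)I(\pi)$. Call the first $\lfloor\alpha k\rfloor$ columns the *head* and the rest the *tail*. Fix a head of type $\pi+O(1/k)$, and let $C$ be the subcube of states with that head.

Choose $M\le n$ independent *centers* in $C$, with tails uniform among the words of a fixed type $\pi+O(1/k)$. Divide the rows among the centers as evenly as possible. Each center receives between $n/(2M)$ and $2n/M$ rows, and $\mu(C)=1$.

Call $y$ *typical* for a center $z$ if, in both head and tail, the number of occurrences of each pair $(z_j,y_j)$ is within $k^{2/3}$ of its mean under $W(\cdot|z)$. Let $\mathcal Y(z)$ be the set of such $y$. Its probability under $W(\cdot|z)$ is $1-e^{-\Omega(k^{1/3})}$.

Let $\bar q(y)$ be the mean of $W(y|z)$ over a random center. The uniform distribution on a type class is at most $(k+1)^s$ times the corresponding product distribution. Hence, for $y\in\mathcal Y(z)$,

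$$W^*(y)=e^{kE+o(k)}W(y|z),\qquad\bar q(y)\le e^{-kI'+o(k)}W(y|z).\tag{5}$$

**Theorem 2.** If $r<R_U(h)$, some tables in $\mathcal T_h$ have $\mu(C)=1$ and $\sup_t\nu_t(C)\to0$ in probability, for both starts.

PROOF: Choose $\pi$ and $\alpha$ with $r<E+\min\{h,I'\}$, taking $\alpha=1$ if $h=0$. Let $M=\min\{n,\lfloor e^{hk}\rfloor\}$.

Consider a row with center $z$ and typical perturbation $y$. Its own center contributes at most $(2n/M)W(y|z)$ to $nq(y)$. The other centers contribute at most $k^2n\bar q(y)$, except with probability $k^{-2}$. By (5), $nq(y)/W^*(y)$ is then negligible.

Also, $y$ differs from the fixed head in $\Omega(k)$ places. For $x\in C$, each of these contributes a factor at most $1-p$ to $W(y|x)/W^*(y)$. By averaging, we can thus fix a table and a negligible $\varepsilon$ such that

$$G=\{y:\ nq(y)\le\varepsilon W^*(y),\ \ \max_{x\in C}W(y|x)\le\varepsilon W^*(y)\}$$

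has $q(G^c)=O(k^{-2})$. Let $J=\{i:Y_i\in G\}$. W.h.p., $|J|/n\ge1-1/k$.

The sum $\Phi(x)=\sum_{i\in J}W(Y_i|x)/W^*(Y_i)$ has mean at most $\varepsilon$. Its terms are at most one, and at most $\varepsilon$ when $x\in C$. By (1), w.h.p. $\Phi\le2k^2$ everywhere and $\Phi\le2k^2\varepsilon$ on $C$. Since $q_P(Y_i)\ge W^*(Y_i)/n$, Lemma 5 applies with $\nu'=P$ and $\lambda=\Omega(k)$. It gives

$$\nu_{t+1}(C)\le o(1)+O(\Delta_t/k).\tag{6}$$

*Observed start.* For any distribution $\nu$, put $Z_i=nq_\nu(Y_i)/W^*(Y_i)\le n$. Then $\frac1n\sum_{i\in J}Z_i\le2k^2$. Jensen's inequality gives

$$L(\nu)-L(P)\le\frac1n\sum_i\ln Z_i\le\ln(1+2k^2)+\frac{\ln n}k.$$

So $\Delta_t\le\Delta_0=O(\ln k)$, and (6) covers every iterate after $\nu_0$. Also $\nu_0(C)\le1/k$, because $C$ and $G$ are disjoint.

*Uniform start.* By Lemma 1, (6) covers $t>\sqrt{\ln k}$. For earlier times, note that the update multipliers of two states at distance one differ by a factor at most $1/w$. So their masses under $\nu_t$ differ by a factor at most $w^{-t}$. Changing one head column at a time produces $\lfloor\alpha k\rfloor$ disjoint copies of $C$. Hence $\nu_t(C)\le w^{-t}/\lfloor\alpha k\rfloor$, which tends to zero for $t\le\sqrt{\ln k}$. □

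**Theorem 3.** If $r<R_O(h)$, some tables in $\mathcal T_h$ have $\mu(C)=1$ and $\sup_{t\ge t_k}\nu_t(C)\to0$ in probability, for the observed start and any $t_k\to\infty$.

PROOF: By Theorem 2 we may assume $r\ge R_U(h)$. If $r<-\ln A(a|a)$ for some $a$, let all rows equal $(a,\dots,a)$. W.h.p. this state is unobserved, and its estimate is always zero. These two cases settle $h=0$.

Otherwise, choose $\pi$ of full support with $r<\max\{E,F\}+\min\{h,I(\pi)\}$. Our assumptions force $E<F\le r$. Choose $\alpha\in(0,1)$ with $r-F<\min\{h,I'\}$, and then $\theta>1$ with $\theta^6(1-\alpha)<1$. Below, $\delta>0$ is a small constant, and constants in $O(\cdot)$ do not depend on it.

For a stochastic matrix $V$ on $\Sigma$, let $VA$ denote $V$ followed by $A$. Put

$$|V|=\sum_a\pi_a(1-V(a|a)),\qquad D_V=\sum_a\pi_aD\big(A(\cdot|a)\,\|\,VA(\cdot|a)\big),\qquad\kappa(\delta)=\min_{|V|\ge\delta}D_V.$$

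By convexity, the minimum is attained with $|V|=\delta$. For small $\delta$, these matrices are $\mathrm{Id}+\delta U$, where $U$ ranges over a fixed compact set of nonzero matrices with zero row sums. In particular, $\kappa$ is continuous there. Since $UA=pU$, Taylor expansion gives $\kappa(\delta)=\kappa_0\delta^2+O(\delta^3)$ with $\kappa_0>0$. Consequently, for small $\delta$,

$$\kappa_1:=\kappa(\theta^3\delta)\ <\ \kappa_2:=(1-\alpha)\,\kappa\Big(\frac\delta{1-\alpha}\Big).$$

Let $\Lambda=\delta\ln(1/\delta)$ and $M=\lceil e^{k(r-F+\theta\Lambda)}\rceil$. For small $\delta$ and large $k$,

$$M\le e^{hk},\qquad Me^{-kI'}\le e^{-k\kappa_2},\qquad(M/n)e^{kE}\le e^{-k\kappa_2}.\tag{7}$$

*Step 1: Most centers are far from every observed state.* The ball of radius $\delta k$ around a center $z$ has at most $e^{k\Lambda+O(\delta k)}$ states. Each state $x$ in it satisfies

$$W(x|z)\le e^{-kF+O(\delta k)},\qquad\bar q(x)\le e^{-kF-kI'+O(\delta k)}.$$

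The second bound uses $\sum_a\pi_a\ln(A(a|a)/(\pi A)(a))\ge I(\pi)$, which holds because $A(a'|a)/(\pi A)(a')$ is largest at $a'=a$. The expected number of perturbed rows in the ball is thus at most

$$(2n/M+ne^{-kI'})\,e^{k(\Lambda-F)+O(\delta k)}\le e^{-k(\theta-1)\Lambda+O(\delta k)}=o(1).$$

Call $z$ *isolated* if the ball contains no observed state.

*Step 2: A good distribution on the observed states.* Let $V$ attain $\kappa_1$, with $|V|=\theta^3\delta$. Its off-diagonal entries are $O(\delta)$. For each $i$, place mass $V^{\otimes k}(Y_i|X_i)/(nW(Y_i|X_i))$ at $Y_i$. The resulting measure $\tilde\nu$ has expected mass one, so w.h.p. its mass is at most $k$. Let $\nu'$ be its normalization.

Fix a row $i$ with center $z$, and condition on $Y_i=y\in\mathcal Y(z)$. Consider the product distribution

$$\rho(x)=\frac{V^{\otimes k}(x|z)\,W(y|x)}{(VA)^{\otimes k}(y|z)}.$$

The other rows $i'$ of this center contribute $\frac1n(VA)^{\otimes k}(y|z)\sum_{i'}\rho(Y_{i'})/W(Y_{i'}|z)$ to $q_{\tilde\nu}(y)$.

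By typicality and $A(a'|a)/VA(a'|a)=1+O(\delta)$, the mean distance from $z$ under $\rho$ is $\theta^3\delta k(1+O(\delta))$. So the states at distance at least $\theta^2\delta k$ have $\rho$-probability $1-o(1)$. Each altered column contributes a factor $O(\delta)$ to $\rho$, so on these states

$$\rho(x)/W(x|z)\le e^{k(F-\theta^2\Lambda)+O(\delta k)}=o(n/M).$$

Restricted to these states, the terms of the sum over $i'$ have mean $1-o(1)$ and variance $o(n/M)$. By Chebyshev's inequality, the sum is w.h.p. at least $n/(4M)$. Typicality also gives $(VA)^{\otimes k}(y|z)=e^{-k\kappa_1+o(k)}W(y|z)$. Thus each row satisfies, w.h.p.,

$$q_{\nu'}(Y_i)\ge e^{-k\kappa_1-o(k)}\,W(Y_i|X_i)/M.\tag{8}$$

*Step 3: States of $C$ do worse.* Let $x\in C$ be at distance at least $\delta k$ from a center $z$. Let $V_x$ be the empirical conditional distribution of the tail of $x$ given the tail of $z$. The heads agree, so $|V_x|\ge\delta/(1-\alpha)-o(1)$. On $\mathcal Y(z)$, therefore,

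$$\prod_{j\in\text{tail}}\frac{A(y_j|z_j)}{V_xA(y_j|z_j)}=e^{(1-\alpha)kD_{V_x}+o(k)}\ge e^{k\kappa_2-o(k)}.$$

Under $W(\cdot|x)$ the factors are independent, and their means average to one. By the inequality of arithmetic and geometric means, the product has mean at most one. Hence $W(\mathcal Y(z)|x)\le e^{-k\kappa_2+o(k)}$.

By (5), a fixed $y$ is typical for a random center with probability at most $e^{-kI'+o(k)}$. So the sum of $W(\mathcal Y(z)|x)$ over the centers at distance at least $\delta k$ from $x$ has mean at most $Me^{-kI'+o(k)}$. By (1) and (7), w.h.p. this sum is at most $e^{-k\kappa_2+o(k)}$ for all $x\in C$.

Condition on such centers, and consider

$$\frac Mn\sum_{i:\ \operatorname{dist}(x,X_i)\ge\delta k}\mathbf 1[Y_i\in\mathcal Y(X_i)]\,\frac{W(Y_i|x)}{W(Y_i|X_i)}.$$

Its mean is at most twice the preceding sum. By (5) and (7), its terms are at most $e^{-k\kappa_2+o(k)}$. By (1), it too is w.h.p. at most $e^{-k\kappa_2+o(k)}$ for all $x\in C$.

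*Conclusion.* Let $J$ consist of the rows that have an isolated center, are typical, and satisfy (8). W.h.p., $|J|/n=1-o(1)$. Every observed state is at distance more than $\delta k$ from the centers of these rows. By (8) and Step 3, Lemma 5 applies with $\lambda=k(\kappa_2-\kappa_1)/3$. With Lemma 1, it gives $\nu_{t+1}(C)\le o(1)+O(1/(t+1))$ for all $t$. Averaging over the centers yields a fixed table. □

### 10.4 A Single Count

**Theorem 4.** For $s=2$, selectivity $1/2$, $r<\ln(1+p)$ and any $c>0$, the error at $\mathbf 0$ on some tables w.h.p. exceeds $e^{-ck}$ for all $t\ge n$. This holds for the uniform start, and for the observed start if $F<E$.

PROOF: Write $|x|$ for Hamming weight. Here $W^*=(1-\eta)^k$ is constant.

First suppose $r\le E$. Let all rows equal $\mathbf 0$, and let $J=\{i:|Y_i|\ge\eta k+\sqrt k\}$. W.h.p., $J$ contains a constant fraction of the rows. Moreover,

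$$\sum_{i\in J}W(Y_i|\mathbf 0)/W^*\le ne^{-kE-\Omega(\sqrt k)}.$$

Lemma 5, with $\nu'=P$ and $\lambda=\Omega(\sqrt k)$, shows that the error is bounded away from zero for $t\ge n$.

Now suppose $E<r<\ln(1+p)$. Define $\beta\in(\eta,1/2)$ and $\xi\in(0,\beta)$ by

$$H(\beta)+\ln(1-\eta)=r,\qquad\beta=\eta+p\xi.$$

Put $\tau=W^*/n=(1+o(1))e^{-kH(\beta)}$. Let $m$ be a large constant and $\delta=\xi/(m+1)$. Constants in $O(\cdot)$ do not depend on $\delta$.

The $N=2m+1$ *nodes* are $0$ and the pairs $\lfloor i\delta k\rfloor,\lfloor i\delta k\rfloor+1$ for $1\le i\le m$. Draw each row independently by choosing a uniform node and then a uniform state of that weight. Until the end of the proof, $\mu$ denotes this law. W.h.p., the fraction of rows equal to $\mathbf 0$ is within $n^{-1/3}$ of $\mu(\mathbf 0)$.

Let $K(j,l)$ be the probability that weight $j$ is perturbed to weight $l$. Each row of $K$ is the law of a sum of independent Bernoulli variables, so it is unimodal, and its mean is $\eta k+pj$. Since $K$ is a transition matrix of the Ehrenfest birth and death process, all its minors are nonnegative [11]. Stirling's formula gives

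$$K(j,l)\ge e^{-O(\delta^2k)}\quad\text{if }j\le k/2\text{ and }|l-\eta k-pj|\le3\delta k.\tag{9}$$

We use two bounds on $q$:

$$q(y)\ge e^{-kH(\beta')-O(\delta^2k)}\quad\text{if }|y|\le\beta'k\text{ and }\eta\le\beta'\le\beta,\tag{10}$$

$$q(y)\le(k+1)e^{-kH(\beta')}\quad\text{if }|y|\ge\beta'k\text{ and }\beta'\le1/2.\tag{11}$$

For (10), use node $0$ when $|y|\le\eta k$. Otherwise apply (9) to the node whose mean is nearest to $|y|$. For (11), bound the uniform law on weight $j$ by $k+1$ times the product law with parameter $j/k$. Its perturbation is a product law with parameter at most $1/2$, which gives each such $y$ probability at most $e^{-kH(\beta')}$.

It follows that $\{y:q(y)\ge\tau\}=\{y:|y|\le l_*\}$ for some $l_*$. Indeed, $q/\tau$ is exponentially large on $G_1=\{y:|y|\le(\beta-p\delta/2)k\}$, and negligible for $|y|\ge(\beta+p\delta)k$. Between these weights $q$ decreases, because $K(j,l)$ decreases in $l$ for every node $j$ while $\binom kl$ increases.

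*Step 1: A deterministic model of the estimate.* Let $\chi$ be an antiderivative of $u\mapsto1/\max\{u,\tau\}$. Among nonnegative combinations $\nu$ of the uniform laws on the node weights, let $\mu^\circ$ maximize

$$\sum_yq(y)\chi(q_\nu(y))-\sum_x\nu(x).$$

Write $q^\circ=q_{\mu^\circ}$, $\phi=\max\{q^\circ,\tau\}$ and $\Psi(|x|)=\sum_yW(y|x)q(y)/\phi(y)$. By optimality, $\Psi\le1$ at every node, with equality where $\mu^\circ$ has mass. Averaging $\Psi$ against $\mu^\circ$ and against $\mu$ gives

$$\sum_x\mu^\circ(x)=\sum_y\frac{q\,q^\circ}\phi\le1,\qquad\sum_y\frac{q^2}\phi\le1.\tag{12}$$

Since $q^\circ\le\phi\le q^\circ+\tau$, we get

$$\sum_{G_1}(q-\phi)^2/\phi\le2q(G_1^c)+\tau|G_1|.$$

Both terms on the right are negligible. By Cauchy–Schwarz and (12), $\|q-q^\circ\|_1$ is negligible.

Let $\sigma_j$ be the mass of $\mu-\mu^\circ$ on node $j$. By (3), $\sum_j\sigma_je^{-ij/k}$ is negligible for $0\le i<N$. This Vandermonde system has constant size, and its inverse is bounded by a polynomial in $k$. So every $\sigma_j$ is negligible. In particular, $\mu/2\le\mu^\circ\le2\mu$, and $\Psi=1$ at all nodes.

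*Step 2: The error reaches node $0$.* We show that

$$|\sigma_0|\ge e^{-O(\delta k)},\qquad\Psi(j)\le1\quad(0\le j\le k).\tag{13}$$

Let $Q^\circ(l)$ be the mass of $q^\circ$ on weight $l$. Since $q-\phi=\min\{q-q^\circ,q-\tau\}$, at weight $l$ we can write

$$\frac q\phi-1=\omega(l)\sum_j\sigma_jK(j,l)-\zeta(l).$$

Here $\omega$ vanishes for $l>l_*$, and $\zeta\ge0$ vanishes for $l\le l_*$. Also $0\le\omega\le1/Q^\circ$, and we can take $\omega=1/Q^\circ$ at the weights of $G_1$.

Let $\Xi$ be the matrix whose columns are the vectors $\omega(\cdot)K(j,\cdot)$, for the nodes in increasing order, followed by $\zeta$. It is block diagonal, and all its minors are nonnegative. By the Cauchy–Binet formula, all minors of $K\Xi$ are nonnegative too. Moreover, $\Psi-1=K\Xi\,(\sigma,-1)^{\mathsf T}$.

Restrict $K\Xi$ to the rows indexed by nodes. Let $\Gamma$ be the minor that omits the last column, and $\Gamma'$ the minor that omits the first. The former is a Gram determinant whose diagonal entries are at most $2N$, so $\Gamma\le(2N)^N$. Since $\Psi=1$ at the nodes, Cramer's rule gives $|\sigma_0|\,\Gamma=\Gamma'$.

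Choose $l_i=\lfloor(\eta+(i-1)p\delta/2)k\rfloor$ for $1\le i<N$, and $l_N=\lceil(\beta+p\delta)k\rceil$. Then $\omega(l_i)\ge1$ for $i<N$, and $\zeta(l_N)\ge1/2$. Keeping one term of the Cauchy–Binet sum gives

$$\Gamma'\ge\tfrac12\det K[\text{nodes};\,l_1,\dots,l_N]\ \det K[\text{nonzero nodes};\,l_1,\dots,l_{N-1}].$$

To bound these determinants, let $\rho$ be the law of the perturbed weight of $k-1$ columns that contain $j$ ones. Conditioning on the remaining column and applying Newton's inequalities gives

$$K(j,l)K(j+1,l+1)-K(j,l+1)K(j+1,l)=p(\rho_l^2-\rho_{l-1}\rho_{l+1})\ge p\rho_l^2/k.$$

For $\eta k/2\le l\le3k/4$ we have $\rho_{l\pm1}=O(\rho_l)$, because the probabilities of adjacent words differ by a bounded factor. Multiplying adjacent cross ratios gives, for $j<j'$ and for $l<l'$ in this range,

$$\frac{K(j,l)K(j',l')}{K(j,l')K(j',l)}\ge\big(1+\Omega(1/k)\big)^{(j'-j)(l'-l)}.$$

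In either determinant, treat each pair of adjacent nodes as a block, and node $0$ as a block by itself. By the last inequality, the diagonal term is the largest term of the expansion. A permutation that does not preserve the blocks has an inversion between two blocks, so its term is exponentially smaller than the diagonal term. There are at most $N!$ such terms.

The remaining terms sum to the product of the block determinants. Each of these is at least a positive constant, depending on $\delta$, times its own diagonal term. By (9), both determinants are therefore at least $e^{-O(N\delta^2k)}=e^{-O(\delta k)}$. This proves the first part of (13), and also shows that $\Gamma>0$.

If $j$ is not a node, append row $j$ of $K\Xi$ below the node rows. The resulting determinant equals $\Gamma\,(1-\Psi(j))$. Sorting row $j$ into place moves it past whole pairs of nodes, which preserves the sign. So the determinant is nonnegative, and the second part of (13) follows.

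*Step 3: The iteration follows the model.* In this step, the rates of all negligible quantities are independent of $\delta$, provided that $\delta$ is small. Fix $\gamma>0$, depending only on $p$ and $r$, with

$$\eta<\beta-\gamma,\qquad\beta+\gamma<\tfrac12,\qquad\xi+3\gamma<\beta,\qquad r+H(2\gamma)<H(\beta-\gamma).$$

Let $G=\{y:|y|\le(\beta-\gamma)k\}$. By (10), $\tau/q$ is negligible on $G$, so $\phi=q^\circ$ there. Call row $i$ *outer* if $Y_i\notin G$. Form $J$ by discarding each outer row whose perturbed state is within distance $2\gamma k$ of that of another outer row. By (11) and the last condition on $\gamma$, the discarded fraction is negligible.

We claim that w.h.p., up to a negligible term,

$$\frac1n\sum_{i\in J}\frac{W(Y_i|x)}{\phi(Y_i)}\le1\quad\text{for all }x.\tag{14}$$

Call row $i$ *close* to $x$ if it is outer and $Y_i$ is within distance $\gamma k$ of $x$. Every row that is not close contributes a negligible term. By (1) and (13), w.h.p. these terms sum to at most $\Psi(|x|)$ plus a negligible amount, for all $x$.

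At most one row of $J$ is close to $x$, and it contributes at most one. If there is such a row, then $|x|\ge(\xi+\gamma)k$. In that case a perturbation of $x$ has weight at least $(\beta+p\gamma/2)k$, except with negligible probability. By (11) and $q/\phi\le2$, the value $\Psi(|x|)$ is then negligible. This proves (14).

Next we bound $L^*$ from below. For each $i$, add to $\mu^\circ$ the mass $(1-q^\circ(Y_i)/\phi(Y_i))/n$ at $Y_i$. The resulting measure $\nu$ satisfies $q_\nu(Y_i)\ge\phi(Y_i)$ for all $i$. By (12) and Hoeffding's inequality, its mass differs negligibly from one. For the uniform start this gives, up to a negligible term,

$$L^*\ge\frac1n\sum_i\ln\phi(Y_i).\tag{15}$$

For the observed start, every type in the support of $\mu$ has $I(\pi)\le H(\beta)-H(\eta)=r-E$. Since $F<E$, Lemma 3 gives (2). Lemma 4 then lets us replace $\mu^\circ$ by a measure on the observed states, and (15) follows again.

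Let $t\ge n$ and $Z_i=q_{\nu_t}(Y_i)/\phi(Y_i)$, so that $\ln Z_i\le O(k)$. By Lemma 1, (14) and (15), the quantity $\frac1n\sum_{i\in J}(Z_i-1-\ln Z_i)$ is negligible. Since $Z-1-\ln Z\ge(\sqrt Z-1)^2$, Cauchy–Schwarz shows that $\frac1n\sum_{i\in J}|Z_i-1|$ is negligible. Hence $\sum_GP\,|q_{\nu_t}-q^\circ|/q$ is negligible.

Apply Lemma 2 with $\psi_y(Z)=-|Z-q^\circ(y)/q(y)|$. The supremum is nonnegative, as the choice $\nu=\mu^\circ$ shows, so it is negligible. It follows that $\sum_G|q_{\nu_t}-q^\circ|$ is negligible.

Finally, use (3) for $C=\{\mathbf 0\}$ and the signed measure $\nu_t-\mu^\circ$. For $0\le u\le p$, the product in (3) lies between $0$ and $e^{-u(|y|-\eta k)/p}$. Therefore

$$|f(u)|\le e^{uk/p}\sum_G|q_{\nu_t}-q^\circ|+2e^{-u(\beta-\gamma-\eta)k/p}.$$

By (4) with small $u_0$, w.h.p. $|\nu_t(\mathbf 0)-\mu^\circ(\mathbf 0)|\le e^{-c_0k}$ for all $t\ge n$, where $c_0>0$ does not depend on $\delta$.

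By (13), the estimate thus differs from the true fraction of rows equal to $\mathbf 0$ by at least

$$e^{-O(\delta k)}-e^{-c_0k}-n^{-1/3}.$$

This exceeds $e^{-ck}$ when $\delta$ is small and $k$ is large. Averaging over the random rows yields a fixed table. □
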